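# The Latent Dimension Needed to Certify Variational Autoencoders for Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long, Cartis and Fink Shustin bound the regret of Bayesian optimisation in the $d$-dimensional latent space of a variational autoencoder (VAE). Their bound combines a term $O(n^{-1/d})$ with a certificate that dominates the worst-case expected reconstruction error on the data support. We determine how small $d$ can be if this error is to become arbitrarily small. Let the support be compact, with covering dimension $m$, and let the encoder be continuous and diagonal Gaussian. For $d<m$, the error has a positive lower bound common to all such VAEs, whatever their size or Lipschitz constants. For $d=m+1$, it can be made arbitrarily small. Both outcomes occur at $d=m$. The usual Borsuk–Ulam argument cannot give this threshold, because the encoder variances carry information. On the cube $[-1,1]^D$, a VAE can beat the constant decoder in the maximum norm exactly when $d\ge D/2$. For $D=d+1$, the best accuracy attainable with arbitrarily small failure probability lies between $8^{-d}/12$ and $2^{-d}$. The lower bounds concern reconstruction certificates; the representation gap itself can be smaller.

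## 1 Introduction

Let $f$ be an expensive, $L_f$-Lipschitz black-box function on a box, normalised to $\mathcal X=[-1,1]^D$. We are interested in the problem

$$
\min_{x\in\mathcal X} f(x). \tag{P}
$$

Latent-space Bayesian optimisation (BO) trains a VAE on unlabelled data with compact support $\mathcal M\subseteq\mathcal X$. It then minimises $f\circ r$ over a region of $\mathbb R^d$, where $r$ is the decoder mean. The amount by which this latent minimum exceeds the minimum of (P) is the *representation gap* $\Delta_{\rm rep}$.

**Certified latent-space BO.** Long, Cartis and Fink Shustin [1, Theorem 3] analyse this method for a fixed VAE. Under their assumptions, with high probability over a certificate sample, the expected simple regret after $n$ evaluations is, for large $n$, at most

$$
C_{\rm EI}\,n^{-1/d}+\Delta_{\rm rep}\;\le\; C_{\rm EI}\,n^{-1/d}+L_f\big(\delta_{\mathcal M}+\varepsilon^{\rm cert}\big). \tag{1}
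$$

Here $\delta_{\mathcal M}$ is the distance from $\mathcal M$ to the minimisers of $f$. Since the minimisers are unknown, the certificate $\varepsilon^{\rm cert}$ is built to bound the reconstruction error at every point of $\mathcal M$. The first term in (1) favours a small $d$. We ask how small $d$ can be before no VAE, and no refinement of the certificate, can bring that error close to zero.

**The role of the encoder variance.** A continuous deterministic encoder from the $D$-cube to $\mathbb R^d$, with $d<D$, identifies two antipodal boundary points. A diagonal Gaussian encoder outputs $d$ means and $d$ variances, so the same argument applies only when $2d<D$. This loss is real. We construct VAEs that reconstruct the whole $(d+1)$-cube from $d$ latent variables with error close to $2^{-d}$. Our main result is that such errors nevertheless cannot be driven to zero.

### 1.1 Related Work

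Grosnit et al. [2] prove regret bounds for VAE-assisted BO by assuming that retraining eventually recovers the optimiser. The analysis in [1] instead certifies a fixed VAE, using the PAC–Bayes reconstruction bound of Mbacke et al. [3].

Obstructions for deterministic encoders are well understood. The Borsuk–Ulam theorem is the standard tool for nonlinear widths [4], and the Alexandrov widths of cubes are classical [5]. For autoencoders, see de Haan and Falorsi [6] and Batson et al. [7]. The closest work to ours is by Kvalheim and Sontag [8]. They show that an $m$-manifold can be autoencoded in dimension $m$ outside a set of small measure, and that for closed manifolds the uniform error is at least the reach. These lower bounds use the dimension of the encoder's output, which for a VAE is $2d$.

Dai and Wipf [9] study optimal Gaussian VAEs on manifolds in terms of average loss. Recent papers address topological mismatch by changing the latent space [10] or using several charts [11]. Krieg et al. [12] study continuous measurements with bounded noise. We know of no earlier lower bound that is uniform over Gaussian VAEs for an $m$-cube with $m/2<d<m$.

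Our proofs use several known ideas. Lemma 5 is a martingale version of the Solyanik estimate for iterated maximal functions [13, 14], and follows the same iteration. Lemma 7 uses the method of acyclic carriers [16]. Section 4.1 adapts the use of coloured covers to embed spaces in products of trees [19, 20], and Section 4.2 uses Gray codes.

**Our aims and contributions.** All results concern continuous diagonal Gaussian encoders and compact data supports.

1. We prove that arbitrarily small uniform error requires $d\ge\dim\mathcal M$. This holds even for merely measurable decoders.
2. We show that $d=\dim\mathcal M+1$ always suffices and is sometimes necessary. Encoders with input-independent variances can need $2\dim\mathcal M+1$.
3. For the $D$-cube in the maximum norm, we find the optimal error exactly when $d\le D/2$. We give explicit upper and lower bounds when $D/2<d<D$.

**Paper outline.** Section 2 fixes the model and recalls the certificate. Section 3 states the results, Section 4 constructs the encoders, and Section 5 discusses limitations. Appendix A contains the remaining proofs.

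## 2 Preliminaries

### 2.1 Gaussian Encoders and Uniform Error

Let $\mathbb H=\mathbb R\times(0,\infty)$ be the half-plane of means and variances. For $p=((y_i,v_i))_{i\le d}\in\mathbb H^d$, write $q_p=\bigotimes_i\mathcal N(y_i,v_i)$.

A *VAE of latent dimension $d\ge1$* is a continuous encoder $E:\mathcal M\to\mathbb H^d$ together with a Borel decoder $r:\mathbb R^d\to\mathcal X$. Restricting the decoder to $\mathcal X$ loses nothing, since clipping cannot increase the error. We write $\mathbb P_x$ and $\mathbb E_x$ when $Z\sim q_{E(x)}$, and define

$$
h(x)=\mathbb E_x\|x-r(Z)\|_2,\qquad U=\sup_{x\in\mathcal M}h(x),\qquad U_d(\mathcal M)=\inf_{(E,r)}U .
$$

Replacing $\|\cdot\|_2$ by $\|\cdot\|_\infty$ gives $U^\infty\le U$ and $U_d^\infty(\mathcal M)$. Both infima are nonincreasing in $d$.

Throughout, $\dim$ denotes covering dimension. For manifolds and polyhedra it is the usual dimension.

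### 2.2 The Reconstruction Certificate

Assumption 1 of [1] includes the following conditions.

- The decoder is Lipschitz, as is the map from $x$ to the encoder's means and standard deviations. Let $K$ be the product of the two constants.
- The data law satisfies $\mu(B(x,t))\ge c_\mu t^\kappa$ for $x\in\mathcal M$ and $0<t\le t_0$.
- Each $q_{E(x)}$ gives mass at least $\beta_0>0$ to the latent search region.

With $D_{\mathcal X}=\operatorname{diam}\mathcal X$, the certificate is

$$
\varepsilon^{\rm cert}=\min\Big\{D_{\mathcal X},\ \frac1{\beta_0}\inf_{0<t\le t_0}\Big[(1+K)t+\frac{\min\{D_{\mathcal X},\varepsilon^{\rm PB}\}}{c_\mu t^\kappa}\Big]\Big\}. \tag{2}
$$

The quantity $\varepsilon^{\rm PB}$ is computed from independent samples $X_1,\dots,X_N\sim\mu$. It equals $KD_{\mathcal X}$ plus nonnegative terms.

The proofs in [1, Appendix C] show that $h$ is $(1+K)$-Lipschitz, that $U\le\varepsilon^{\rm cert}$ on the high-probability certificate event, and that

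$$
\Delta_{\rm rep}\le L_f\big(\delta_{\mathcal M}+U/\beta_0\big). \tag{3}
$$

## 3 Limits of Fixed-Representation Certificates

We first note that $U$ is the right benchmark. The formula (2) is never small relative to $\mathcal M$, but this defect can be repaired.

**Proposition 1 (The best certificate).** *Suppose that Assumption 1 of [1] holds.*

1. *On the certificate event, $\varepsilon^{\rm cert}\ge\max\{U,\tfrac13\operatorname{diam}\mathcal M\}$.*
2. *Let $0<t\le t_0$, let $n_t$ be the size of a $t$-net in $\mathcal M$, and put $\widehat U=\max_{i\le N}h(X_i)+2(1+K)t$. With probability at least $1-n_t\exp(-Nc_\mu t^\kappa)$,*
$$U\le\widehat U\le U+2(1+K)t.$$

With enough samples, a uniform reconstruction certificate can therefore approach $U$, and no valid one is smaller. Our main theorem determines when $U$ itself can be small.

**Theorem 2 (Critical latent dimension).** *Let $\mathcal M\subseteq\mathcal X$ be nonempty and compact, with $\dim\mathcal M=m$.*

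1. *If $d<m$, then $U_d(\mathcal M)>0$.*
2. *If $d\ge m+1$, then $U_d(\mathcal M)=0$, even when the encoder and decoder must be Lipschitz.*
3. *Both bounds are sharp for each $m\ge1$. We have $U_m=0$ for the $m$-cube and $U_m>0$ for the $m$-skeleton of a $(2m+2)$-simplex. On that skeleton, encoders with input-independent variances have error bounded away from zero for every $d\le 2m$.*

The next theorem treats data whose support is the whole box.

**Theorem 3 (The cube).** *Let $\mathcal M=\mathcal X=[-1,1]^D$ and $1\le d<D$.*

1. *For every VAE there is a point $x$ with*
$$\mathbb P_x\big(\|x-r(Z)\|_\infty>8^{-d}/12\big)\ge(2^{11}d)^{-2d^2}.$$
*In particular, $U_d^\infty(\mathcal X)\ge(2^{15}d)^{-2d^2}$.*
2. *Let $d\ge D/2$ and $b=\lfloor d/(D-d)\rfloor$. For every $\varepsilon>0$ there is a Lipschitz VAE with*
$$\sup_x\,\mathbb P_x\big(\|x-r(Z)\|_\infty>2^{-b}+\varepsilon\big)\le\varepsilon .$$
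*In particular, $U_d^\infty(\mathcal X)\le2^{-b}$.*
3. *If $d=D/2$, then $U_d^\infty(\mathcal X)=1/2$.*
4. *If $d<D/2$, then $U_d^\infty(\mathcal X)=1$ and $U_d(\mathcal X)\ge\sqrt{D-2d}$.*

The upper bounds are proved in Section 4, and all other claims in Appendix A.

**Corollary 4 (Certified dimension reduction).** *Replace $\varepsilon^{\rm cert}$ in (1) by any upper bound on $U$. If this bound tends to zero along a sequence of VAEs of latent dimension $d$, then $d\ge\dim\mathcal M$. If $\mathcal M$ has nonempty interior, then $d\ge D$.*

This is immediate from Theorem 2. It applies to sequences produced by any retraining rule, provided that the set $\mathcal M$ to be certified stays fixed.

For a numerical illustration, the comparison with EGORSE in [1] uses uniform pretraining data on $[-1,1]^{100}$ and $d\le5$. Theorem 3 gives $U\ge\sqrt{90}>9.48$ for every such VAE. The constant decoder $r=0$ has $U=10$.

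## 4 Explicit Constructions

It suffices to construct Borel decoders. Indeed, $E(\mathcal M)$ is compact, so the densities of the $q_{E(x)}$ have a common integrable majorant. Mollifications $r_j$ of $r$ are Lipschitz, take values in $\mathcal X$, and converge to $r$ almost everywhere. Dominated convergence gives

$$\sup_x\mathbb E_x\|r_j(Z)-r(Z)\|_2\to0 .$$

By Markov's inequality, the convergence also holds in probability, uniformly in $x$.

Below, $\xi_1,\dots,\xi_d$ are independent standard normal variables.

### 4.1 One Extra Latent Variable Suffices

*Proof of Theorem 2(2).* Take $d=m+1$ and fix $\varepsilon>0$. By Ostrand's theorem [19], $\mathcal M$ has a finite open cover by sets of diameter below $\varepsilon$ that splits into $m+1$ families of pairwise disjoint sets. Shrink it to a cover by nonempty compact sets $F_{ij}$, where $i\le d$ indexes the family and $1\le j\le J_i\le J$.

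Choose $t\in(0,\varepsilon)$ smaller than half the distance between any two sets of the same family, and put

$$
\varphi_{ij}(x)=\big(1-\operatorname{dist}(x,F_{ij})/t\big)_+,\qquad \varphi_i=\sum_j\varphi_{ij}.
$$

For each $i$ and $x$, at most one $\varphi_{ij}(x)$ is nonzero. For $\zeta\in(0,1/2)$, define a Lipschitz encoder by

$$
Z_i=\sum_j j\min\{1,2\varphi_{ij}(x)\}+\zeta^{\,2(2\varphi_i(x)-1)_+}\,\xi_i .
$$

As $x$ approaches $F_{ij}$, the mean first moves to $j$, and only then does the variance shrink.

Say that $z$ *shows* $(i,j)$ if $|z_i-j|<\zeta$. The decoder returns a fixed point of $F_{ij}$ for the first pair shown, and returns $0$ if there is none.

Suppose that $\varphi_{ij}(x)=0$. Then $Z_i$ either has variance one or has an integer mean different from $j$. In both cases its density on $(j-\zeta,j+\zeta)$ is at most one. Hence the probability that any such pair is shown is at most $2\zeta dJ$.

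Some pair has $\varphi_{ij}(x)=1$, and it is shown except with probability at most $\zeta^2$. So the error is at most $2\varepsilon$ with probability at least $1-2\zeta dJ-\zeta^2$, uniformly in $x$. Let $\zeta\to0$, and then $\varepsilon\to0$. ∎

### 4.2 Storing Extra Coordinates in Signs

The magnitudes of the latent variables will store $d$ coordinates, and their signs will store the others.

*Proof of Theorem 3(2).* We may assume that $\varepsilon<2^{-b}$. Assign disjoint blocks of $b$ latent indices to the coordinates $x_{d+1},\dots,x_D$. Divide $[-1,1]$ into $2^b$ equal intervals. Label them by the words of $\{\pm1\}^b$ so that consecutive words differ in one entry.

Define $g(x)\in[-1,1]^d$ as follows. On the block assigned to $x_c$, it equals the word of the interval containing $x_c$, except within $\varepsilon$ of a common endpoint of two intervals. There we interpolate the one differing entry linearly. Unassigned entries equal one. Use the Lipschitz encoder

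$$
Z_i=\exp(Tx_i)\,\big(Ag_i(x)+\xi_i\big),\qquad i=1,\dots,d .
$$

Choose $A$ large and $c_0>0$ small so that, for every $x$, with probability at least $1-\varepsilon$, all indices satisfy

$$|\xi_i|<A\qquad\text{and}\qquad|Ag_i(x)+\xi_i|\ge c_0 .$$

Then take $T\ge\max\{|\log c_0|,|\log 2A|\}/\varepsilon$.

On this event, $T^{-1}\log|Z_i|$ is within $\varepsilon$ of $x_i$. The decoder returns this value, clipped to $[-1,1]$. Also, $Z_i$ has the sign of $g_i(x)$ whenever $|g_i(x)|=1$. The signs in the block of $x_c$ therefore name an interval within $\varepsilon$ of $x_c$. The decoder returns its midpoint, with error at most $2^{-b}+\varepsilon$. Mollifying and rescaling $\varepsilon$ completes the proof. ∎

## 5 Discussion and Conclusions

Input-dependent variances let a Gaussian encoder do more than a deterministic one. They lower the worst-case latent dimension for $m$-dimensional data from $2m+1$ to $m+1$. They also give nontrivial maximum-norm reconstruction of a cube at half its dimension. They cannot give arbitrarily accurate uniform reconstruction below the dimension of the data. This limits any improvement of (1) that certifies the representation gap through uniform reconstruction.

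The results have three limitations. First, they do not bound $\Delta_{\rm rep}$ from below. A decoder with $d=1$ whose range on the search region contains an $\varepsilon$-net of $\mathcal X$ has $\Delta_{\rm rep}\le L_f\varepsilon$. Below the critical dimension, a vanishing certificate must use something other than uniform reconstruction, such as the decoder's range.

Second, our constructions do not control Lipschitz constants or KL terms, and we do not claim that training finds them.

Third, the bounds for $D/2<d<D$ do not match. For $D=d+1$, the optimal expected error lies between $\exp(-O(d^2\log d))$ and $2^{-d}$. Closing this gap, and treating encoders with full covariance matrices, are left open.

## Appendix A. Proofs of the Lower Bounds

A Gaussian law is the average of the narrower Gaussians met along a Brownian path in $\mathbb H$. We show that, for an accurate VAE, a product of $d$ such paths typically passes near the codes of only a small part of $\mathcal M$. The local lemma lets us choose paths with this property everywhere at once. Each path removes the second cohomology of one factor $\mathbb H$, which reduces the available dimension from $2d$ to $d$.

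In Sections A.1–A.4, distances in $\mathcal M$ use the maximum norm.

### A.1 Brownian Paths of Gaussian Laws

For $o=(y_o,v_o)\in\mathbb H$ and a standard Brownian motion $B$, the *path from $o$* is

$$\gamma(t)=(y_o+B(t),\,v_o-t),\qquad0\le t<v_o .$$

Its *endpoint* is the real number $y_o+B(v_o)$. Given the past at time $t$, the endpoint has law $q_{\gamma(t)}$.

**Lemma 5 (Typical endpoints).** *Let $\gamma_1,\dots,\gamma_d$ be independent paths with vector of endpoints $Y$, and write $\gamma(t)=(\gamma_i(t_i))_{i\le d}$. For every Borel set $S\subseteq\mathbb R^d$ and every $\lambda\in(0,1)$,*

$$
\mathbb P\big(Y\in S\ \text{and}\ q_{\gamma(t)}(S)<\lambda^d\ \text{for some }t\big)\le d\lambda .
$$

*Proof.* The map $t\mapsto q_{\gamma(t)}(S)$ is continuous. By monotone convergence, it suffices to let each $t_i$ range over a finite set.

Let $P_i^s$ be conditional expectation given $B_i$ up to time $s$ and the whole of every other $B_j$. Put $A_0=\{Y\in S\}$. By independence,

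$$q_{\gamma(t)}(S)=P_d^{t_d}\cdots P_1^{t_1}\mathbf 1_{A_0}.$$

Define

$$
A_i=A_{i-1}\cap\Big\{\min_sP_i^s\mathbf 1_{A_{i-1}}\ge\lambda\Big\}.
$$

Stopping the martingale $P_i^s\mathbf 1_{A_{i-1}}$ when it first falls below $\lambda$ gives $\mathbb P(A_{i-1}\setminus A_i)\le\lambda$. Thus $\mathbb P(A_0\setminus A_d)\le d\lambda$.

Moreover, $P_i^s\mathbf 1_{A_{i-1}}\ge\lambda\mathbf 1_{A_i}$ for every $s$. Applying this for $i=1,\dots,d$ gives $q_{\gamma(t)}(S)\ge\lambda^d\mathbf 1_{A_d}$ for all $t$, almost surely. ∎

We thicken each path using the open convex sets

$$
F(o)=\{(y,v):(y-y_o)^2<2(v-v_o),\ v<32v_o\}.
$$

For $p=(y,v)\in F(o)$, maximising the ratio of the densities gives

$$
\frac{{\rm d}q_o}{{\rm d}q_p}\le\sqrt{\frac v{v_o}}\,\exp\frac{(y-y_o)^2}{2(v-v_o)}\le\sqrt{32}\,e<16. \tag{4}
$$

The *tube* of a path $\gamma$ is the open set $\bigcup_tF(\gamma(t))$. It contains the curve $(y_o+B(t),2(v_o-t))$, which meets every $F(\gamma(t))$ and approaches $v=0$. Hence the tube is connected and lies in no compact subset of $\mathbb H$.

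### A.2 Staggered Covers

For $1\le i\le d$, let $I_i=\big(\tfrac{i-1}d,1+\tfrac id\big)$. A *cell of type $i$* is a set

$$
C^i_{jl}=\{(y,v):\log_4v-j\in I_i,\ 2^{-j}y-l\in I_i\},\qquad j,l\in\mathbb Z .
$$

Since $I_i\subseteq(0,2)$, this cell lies in $F(o)$ for its *base point* $o=(2^j(l+1),4^j/2)$.

A *box of type $i$* is a product of $d$ cells of type $i$. The boxes of each type form a locally finite open cover of $\mathbb H^d$. A *frame* is a tuple $(w_1,\dots,w_d)$ of boxes with a common point, where $w_i$ has type $i$.

**Lemma 6 (Counting frames).** *Each point of $\mathbb H^d$ is a common point of at most $8^d$ frames. Each box belongs to at most $(8d)^{2d}$ frames.*

*Proof.* Both counts factor over the $d$ copies of $\mathbb H$. It therefore suffices to count tuples of cells, one of each type, with a common point in $\mathbb H$.

A real number lies in two integer translates of $I_i$ if its fractional part is in $(\tfrac{i-1}d,\tfrac id)$, and in one otherwise. Fix $(y,v)$ and put $\ell=\log_4v$. Let $e_i$ count how many of the three numbers

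$$\ell,\qquad2^{-\lfloor\ell\rfloor}y,\qquad2^{1-\lfloor\ell\rfloor}y$$

have fractional part in that interval. At most $2^{e_i}$ cells of type $i$ contain $(y,v)$, and $\sum_ie_i\le3$. So the point is common to at most eight tuples.

Now fix $C^i_{jl}$. Cut it along the lines $d\log_4v\in\mathbb Z$ and $d\,2^{1-j}y\in\mathbb Z$ into $2(d+1)^2$ open rectangles. Every cell that meets it has level $j'\ge j-1$, so the sides of that cell lie on these lines. Each tuple containing $C^i_{jl}$ thus has one of the rectangles in its intersection. There are at most $16(d+1)^2\le(8d)^2$ such tuples. ∎

### A.3 A Covering Lemma

We use Alexander–Spanier cohomology [16, Chapter 6]. A $k$-cochain on a compact metric space $X$ is a function from $X^{k+1}$ to an abelian group. The coboundary $\delta$ is the alternating sum over omitted arguments. A point is outside the *support* of a cochain if the cochain vanishes on all tuples from some neighbourhood of that point. Two cochains are identified when their difference has empty support.

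We need three standard facts.

- Cochains whose restriction to a closed set $A$ is zero compute the Čech cohomology $\check H^*(X,A)$. Every class has an alternating representative.
- Cochains supported in an open set $O$ compute the compactly supported cohomology $H_c^*(O)$.
- If $\dim X=k<\infty$, then $\check H^k(X,A;\mathbb Z)\ne0$ for some closed $A$. This is Alexandroff's theorem [18, Chapter VIII].

A *$k$-cocycle of scale $\rho$* on $\mathcal M$ consists of a closed set $A$ and an alternating $k$-cochain $u$ with two properties:

- $\delta u=0$ on all tuples of diameter below $3\rho$;
- $u=0$ on all tuples from $A$ of diameter below $3\rho$.

It is *essential* if its class in $\check H^k(\mathcal M,A)$ is nonzero. By the facts above and compactness, a compact set of dimension $k$ has an essential $k$-cocycle of some positive scale.

**Lemma 7 (Vanishing above degree $d$).** *Let $R\subset\mathbb H$ be a nondegenerate compact rectangle, let $Q=R^d$, and let $E:\mathcal M\to Q$ be continuous. For each $i\le d$, let $W_i$ be a finite open cover of $Q$. For each $w\in W_i$, let $T_w\subseteq\mathbb H$ be a connected open set that contains the $i$th projection of $w$ and is not contained in $R$. For $p\in Q$, put*

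$$
O(p)=\prod_{i=1}^d\ \bigcup_{w\in W_i,\ p\in w}T_w .
$$

*Suppose that every $E^{-1}(O(p))$ is a disjoint union of open sets of diameter at most $\rho$. Then $\mathcal M$ has no essential $k$-cocycle of scale $\rho$ with $k>d$.*

*Proof.* **Step 1: carriers.** Partition $Q$ into a finite family $V$ of nonempty pieces, with diameters below half a common Lebesgue number of the covers $W_i$. Let $\psi(p)\in V$ be the piece containing $p$. Let $L$ be the nerve of the closures of the pieces, with each simplex oriented.

For $\sigma\in L$, let $W_i(\sigma)$ be the set of $w\in W_i$ that contain $\bigcup_{a\in\sigma}\bar a$. It is nonempty. Define a relatively open subset of $Q$ by

$$
O_\sigma=\prod_{i=1}^d\big(R\cap T_{\sigma,i}\big),\qquad T_{\sigma,i}=\bigcup_{w\in W_i(\sigma)}T_w .
$$

These sets satisfy

$$
\bar a\subseteq O_\sigma\ \ (a\in\sigma),\qquad O_\tau\subseteq O_\sigma\ \ (\sigma\subseteq\tau),\qquad O_{\{a\}}\subseteq O(p)\ \ (p\in a).
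$$

The set $T_{\sigma,i}$ is connected, because its members share a point. Every component $C$ of $R\cap T_{\sigma,i}$ meets $\partial R$. Otherwise $C$ would be open and closed in $T_{\sigma,i}$, which would force $T_{\sigma,i}\subseteq R$.

Thus $C$ is a connected orientable surface with nonempty boundary. Lefschetz duality gives $H_c^2(C;\mathbb Z)\cong H_0(C,\partial C;\mathbb Z)=0$, and the higher groups vanish too. Each factor of $O_\sigma$ therefore has compactly supported cohomology only in degrees $0$ and $1$. The Künneth formula [17, Section II.15] yields

$$
H_c^j(O_\sigma;\mathbb Z)=0\qquad(j>d). \tag{5}
$$

**Step 2: primitives.** For a $j$-simplex $\sigma$, define an integer cochain $\omega_\sigma$ on $Q$ as follows. Its value at $(p_0,\dots,p_j)$ is $\pm1$ if $(\psi(p_0),\dots,\psi(p_j))$ is an ordering of $\sigma$, with the sign given by the orientation. Otherwise its value is zero. It is supported in $\bigcap_{a\in\sigma}\bar a\subseteq O_\sigma$, and

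$$
\delta\omega_\sigma=\sum_\tau[\tau:\sigma]\,\omega_\tau ,
$$

where $[\tau:\sigma]$ are the incidence numbers of $L$.

For every $\sigma$ of dimension $j>d$, we construct an integer $(j-1)$-cochain $\chi_\sigma$, supported in $O_\sigma$, such that

$$
\delta\chi_\sigma=\omega_\sigma-\sum_\tau[\tau:\sigma]\,\chi_\tau . \tag{6}
$$

Use downward induction on $j$. The right-hand side of (6) is supported in $O_\sigma$. By the induction hypothesis, its coboundary is

$$\sum_{\tau,\upsilon}[\upsilon:\tau][\tau:\sigma]\,\chi_\upsilon=0 .$$

Hence (5) provides $\chi_\sigma$.

**Step 3: rounding.** Let $(A,u)$ be a $k$-cocycle of scale $\rho$ with $k>d$. For each $a\in V$, the set $E^{-1}(O_{\{a\}})$ is a disjoint union of open sets of diameter at most $\rho$. Choose a point in each nonempty one, taking it in $A$ whenever possible. Let $\pi_a:\mathcal M\to\mathcal M$ send each of these sets to its chosen point and fix all other points.

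The map $\pi_a$ is locally constant on $E^{-1}(O_{\{a\}})$. It moves points by at most $\rho$ and sends $A$ into $A$. For $x\in\mathcal M$, put

$$
\alpha_x(a_0,\dots,a_k)=u\big(\pi_{a_0}(x),\dots,\pi_{a_k}(x)\big).
$$

All the points $\pi_a(x)$ lie within $\rho$ of $x$. So $\alpha_x$ is a simplicial cocycle on $L$, and $\alpha_x=0$ when $x\in A$. Define

$$
\beta(x_0,\dots,x_{k-1})=\sum_{\dim\sigma=k}\alpha_{x_0}(\sigma)\,\chi_\sigma(Ex_0,\dots,Ex_{k-1}).
$$

This cochain vanishes on $A$.

Fix $x\in\mathcal M$ and consider tuples sufficiently close to $x$. If $E(x)\notin O_\sigma$, the term involving $\chi_\sigma$ vanishes on these tuples. If $E(x)\in O_\sigma$, then $x'\mapsto\alpha_{x'}(\sigma)$ is constant near $x$. We may therefore treat the coefficients as constants when computing $\delta\beta$. By (6) and $\delta\alpha_{x_0}=0$,

$$
\begin{aligned}
\delta\beta(x_0,\dots,x_k)&=\sum_{\dim\sigma=k}\alpha_{x_0}(\sigma)\,\omega_\sigma(Ex_0,\dots,Ex_k)\\
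&=\alpha_{x_0}(\psi Ex_0,\dots,\psi Ex_k)\\
&=u(\pi x_0,\dots,\pi x_k),
\end{aligned}
$$

where $\pi(x')=\pi_{\psi E(x')}(x')$. For the last two equalities, note that the closure of each piece $a=\psi Ex_j$ contains $E(x)$. These pieces thus span a simplex of $L$, and each corresponding $\pi_a$ is constant near $x$.

**Step 4: conclusion.** The map $\pi$ moves points by at most $\rho$ and sends $A$ into $A$. Put

$$
\beta'(x_0,\dots,x_{k-1})=\sum_{j=0}^{k-1}(-1)^j\,u(x_0,\dots,x_j,\pi x_j,\dots,\pi x_{k-1}).
$$

On tuples of diameter below $\rho$, the prism identity gives $u\circ\pi-u=\delta\beta'$, since every tuple involved has diameter below $3\rho$. For the same reason, $\beta'$ vanishes on such tuples from $A$. Hence $u=\delta(\beta-\beta')$ is a relative coboundary. ∎

### A.4 From Accurate Decoding to Small Dimension

**Proposition 8 (Quantitative obstruction).** *Let $0<\varepsilon\le1$, and put*

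$$
\lambda=\frac{\varepsilon}{9Dd^2(8d)^{2d}},\qquad p_0=\Big(\frac\lambda{16}\Big)^d .
$$

*Suppose that the compact set $\mathcal M\subseteq[-1,1]^D$ has an essential $k$-cocycle of scale $3\cdot8^d\varepsilon$, with $k>d$. Then every VAE of latent dimension $d$ has a point $x\in\mathcal M$ with*

$$\mathbb P_x\big(\|x-r(Z)\|_\infty>\varepsilon\big)\ge p_0 .$$

*Proof.* Suppose that this probability is below $p_0$ for every $x$. Choose $Q=R^d$ containing $E(\mathcal M)$, and let $W_i$ consist of the boxes of type $i$ that meet $Q$. For each $w\in W_i$, run an independent path from the base point of the $i$th factor of $w$. Let $T_w$ be its tube.

Partition $[-1,1]$ into at most $3/\varepsilon$ intervals of length at most $\varepsilon$. Call a frame *bad* if the event in Lemma 5 occurs for its $d$ paths and for some set $S=\{z:r_c(z)\in J\}$, where $c\le D$ and $J$ is one of these intervals. Each frame is bad with probability at most $3Dd\lambda/\varepsilon$.

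The Lovász local lemma [15, Corollary 5.1.2] applies to finitely many events of probability at most $P$, each mutually independent of all but $\Delta$ others. It states that, if $eP(\Delta+1)\le1$, then with positive probability none occurs. By Lemma 6, we may take $\Delta+1\le d(8d)^{2d}$. Then $eP(\Delta+1)\le e/3<1$. We can therefore fix the paths so that no frame is bad.

Consider a frame with vector of endpoints $Y$, and let $x\in E^{-1}(\prod_iT_{w_i})$. By (4), there is a $t$ with $q_{\gamma(t)}\le16^dq_{E(x)}$. For each $c\le D$, let $J_c$ be the interval containing $r_c(Y)$. Since the frame is not bad,

$$
\mathbb P_x\big(r_c(Z)\in J_c\big)\ge16^{-d}\lambda^d=p_0 .
$$

This exceeds the failure probability at $x$, so $\operatorname{dist}(x_c,J_c)\le\varepsilon$. The intervals $J_c$ depend only on the frame. Hence the open set $E^{-1}(\prod_iT_{w_i})$ has diameter at most $3\varepsilon$.

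By Lemma 6, each $E^{-1}(O(p))$ is a union of at most $8^d$ such sets. Repeatedly merging those that intersect gives disjoint open sets of diameter at most $3\cdot8^d\varepsilon$. This contradicts Lemma 7. ∎

### A.5 Proofs of the Main Results

*Proof of Theorem 2(1) and (3).* Let $d<m$. The set $\mathcal M$ has an essential $m$-cocycle of some scale $\rho\in(0,1]$. Proposition 8 with $\varepsilon=8^{-d}\rho/3$ gives $U\ge\varepsilon p_0$. This bound does not depend on the VAE, which proves (1).

For the $m$-cube, take $Z=x+s\xi$, decode by clipping, and let $s\to0$. This gives $U_m=0$.

For the skeleton, note that

$$
E(x)=E(x')\quad\Longrightarrow\quad h(x)+h(x')\ge\|x-x'\|_2, \tag{7}
$$

and that the same holds in the maximum norm. The van Kampen–Flores theorem [21, Theorem 5.1.1] states that every continuous map from the $m$-skeleton of the $(2m+2)$-simplex to $\mathbb R^{2m}$ identifies points of two disjoint faces. Apply it to $E$ when $d=m$. When the variances are constant and $d\le2m$, apply it to the encoder mean. Disjoint faces are a positive distance apart, so (7) proves (3). ∎

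*Proof of Theorem 3(1).* Restrict the encoder to a $(d+1)$-dimensional face and keep the corresponding decoder coordinates. We may thus assume that $D=d+1$.

Let $\Omega$ be a smooth $D$-form of integral one, supported in $[-\tfrac14,\tfrac14]^D$. Let $u(x_0,\dots,x_D)$ be its integral over the oriented affine simplex with these vertices. By Stokes' theorem, $\delta u=0$. Also, $u$ vanishes on tuples from $\partial\mathcal X$ of diameter below $3/4$.

The sum of $u$ over any oriented triangulation of $\mathcal X$ is one. A relative coboundary sums to zero over every sufficiently fine triangulation. So $(\partial\mathcal X,u)$ is an essential $D$-cocycle of scale $1/4$.

Apply Proposition 8 with $\varepsilon=8^{-d}/12$. Since $D\le2d$,

$$
16/\lambda\le3456\,d^3\,512^d\,d^{2d}\le(2^{11}d)^{2d}.
$$

Thus $p_0\ge(2^{11}d)^{-2d^2}$ and $U^\infty\ge\varepsilon p_0\ge(2^{15}d)^{-2d^2}$. ∎

*Proof of Theorem 3(3).* The upper bound is part (2) with $b=1$.

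Suppose that $U^\infty<1/2$. By (7), points at maximum-norm distance one have different codes. For $x\in\partial\mathcal X$, the vector

$$
E((1-s)x)-E(-sx),\qquad0\le s\le\tfrac12,
$$

is therefore nonzero. This is a homotopy from $E(x)-E(0)$ to an odd map into $\mathbb R^{2d}\setminus\{0\}$. Odd maps have odd degree, so $E(0)$ lies in a bounded component of $\mathbb R^{2d}\setminus E(\partial\mathcal X)$.

Run a path from the first factor of $E(0)$, keeping the other factors fixed. It ends on the unbounded hyperplane $v_1=0$, which is disjoint from $E(\partial\mathcal X)$. So it hits $E(\partial\mathcal X)$ before it ends.

Along this path, $G(p)=\int\|r\|_\infty\,{\rm d}q_p$ is a bounded martingale. We have $G(E(0))\le U^\infty$, while $G\ge1-U^\infty$ on $E(\partial\mathcal X)$. Optional stopping gives $U^\infty\ge1-U^\infty$, a contradiction. ∎

*Proof of Theorem 3(4).* The $2d$-skeleton of $\mathcal X$ is $(2d-1)$-connected and invariant under $x\mapsto-x$. Hence there is a continuous odd map from $S^{2d}$ into it [21, Section 5.3]. The Borsuk–Ulam theorem gives a point $x$ of the skeleton with $E(x)=E(-x)$.

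At least $D-2d\ge1$ coordinates of $x$ equal $\pm1$. By (7), $U\ge\sqrt{D-2d}$ and $U^\infty\ge1$. The decoder $r=0$ attains $U^\infty=1$. ∎

*Proof of Proposition 1.* Since $\beta_0\le1$ and $c_\mu t^\kappa\le1$, formula (2) gives $\varepsilon^{\rm cert}\ge\min\{1,K\}D_{\mathcal X}$.

Coupling the encoder laws through a common standard normal vector shows that $x\mapsto\mathbb E_xr(Z)$ is $K$-Lipschitz. This map is within $U$ of the identity on $\mathcal M$. On the certificate event, where $U\le\varepsilon^{\rm cert}$, it follows that

$$
\operatorname{diam}\mathcal M\le2U+\min\{1,K\}D_{\mathcal X}\le3\varepsilon^{\rm cert}.
$$

For (2), a union bound shows that, with the stated probability, every ball of the net contains a sample. Each point of $\mathcal M$ is then within $2t$ of a sample. The claim follows because $h$ is $(1+K)$-Lipschitz. ∎
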